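\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.5in]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}{Question}

\newcommand{\GF}{\mathbf{F}_2}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\GC}{COMP}

\title{Short proofs for the enumeration of signatures of XOR-CNF's}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A signature of a formula with clauses $C_1,\dots,C_m$ is the sequence of truth values that these clauses take under some assignment.
Creignou, Defrain, Olive and Vilmin proved that the maximal signatures of an XOR-CNF can be listed in incremental-polynomial time, and with polynomial delay when each clause has at most two variables.
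Their proofs rely on the enumeration of matroid circuits and on proximity search in edge-bicolored graphs, respectively.
We give short and self-contained proofs of both results, using only elementary linear algebra.
For clauses with at most two variables, we further show that polynomial delay can be combined with polynomial space, which answers a question of these authors.

\vskip5pt\noindent{\bf Keywords:} algorithmic enumeration, XOR-CNF, maximal signatures, polynomial delay, polynomial space.
\end{abstract}

\section{Introduction}

When the clauses of a formula cannot all be satisfied, one may ask which of them can hold together.
For a formula $\varphi=C_1\land\dots\land C_m$ and an assignment $a$, the sequence of truth values $(C_1(a),\dots,C_m(a))$ is called a \emph{signature} of $\varphi$.
A signature is \emph{maximal} (resp.~\emph{minimal}) if no other signature lies above (resp.~below) it in the bitwise order.

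There may be exponentially many signatures of each kind, so algorithms that list them are judged by the pace of their output~\cite{JYP88}.
An algorithm has \emph{polynomial delay} if, at any moment, it produces a new output or halts within time polynomial in the input size.
It runs in \emph{incremental-polynomial time} if this time is polynomial in the input size and in the number of outputs produced so far.

B\'erczi et al.~\cite{BBC21} studied these problems for CNF's, and observed that listing maximal signatures is at least as hard as satisfiability.
An easy satisfiability problem is not enough to make them tractable: Defrain, Jazeron and Makino~\cite{DJM26} recently ruled out an output-polynomial algorithm for Horn formulas, unless $\mathsf{P}=\mathsf{NP}$.
The situation is better for XOR-CNF's, whose clauses are linear equations over the two-element field~$\GF$.
Creignou, Defrain, Olive and Vilmin~\cite{CDOV25} proved the following three theorems, in which a 2-XOR-CNF has at most two variables per clause.

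\begin{theorem}\label{thm:all}
All signatures of an XOR-CNF can be listed with polynomial delay and polynomial space.
\end{theorem}

\begin{theorem}\label{thm:xor}
The maximal (resp.~minimal) signatures of an XOR-CNF can be listed in incremental-polynomial time.
\end{theorem}

\begin{theorem}\label{thm:two}
The maximal (resp.~minimal) signatures of a 2-XOR-CNF can be listed with polynomial delay.
\end{theorem}

In this paper, we prove these theorems directly, with Gaussian elimination as the only algorithmic result taken for granted.
The first one follows from a change of variables, and our contribution mainly concerns the other two.

In~\cite{CDOV25}, Theorem~\ref{thm:xor} is reduced to listing the circuits through a given element of a matroid, a problem solved for arbitrary matroids by Boros, Elbassioni, Gurvich and Khachiyan~\cite{BEGK03}.
We replace both the reduction and the result it invokes by the following fact.
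In suitable coordinates, and if the clauses are inserted in a suitable order, each new maximal signature is obtained by changing one bit of a known assignment or by summing three known assignments.
The ingredients have classical origins.
Inserting constraints one by one is the principle of the double description method~\cite{MRTT53}, sums of three members are familiar from binary clutters~\cite{Sey76}, and Lemma~\ref{lem:difference} is a form of Lehman's description of the circuits avoiding an element by pairs of circuits containing it~\cite{Leh64}.

Theorem~\ref{thm:two} has the longest proof in~\cite{CDOV25}.
That proof extends the proximity search of Conte et al.~\cite{CGM22} for maximal bipartite subgraphs.
It encodes the formula as an edge-bicolored graph, reduces to the connected case, shows that solutions are connected and have a unique bipartition, orders their edges by breadth-first search, checks the hypotheses of a general theorem of~\cite{CGM22}, and handles unit clauses by a gadget.
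We need none of these steps.
Our algorithm is of the same kind as in~\cite{CGM22,CDOV25}: it traverses a graph of solutions, as in~\cite{SS02}, by making a change at one variable and completing the result greedily.
What differs is the proof that nothing is missed, which becomes a count of variable occurrences in a minimal counterexample (Lemma~\ref{lem:flip}).

This algorithm stores all its outputs, as does the one in~\cite{CDOV25}.
Question~2 in the long version of~\cite{CDOV25} asks whether polynomial space suffices.
We show that it does, by applying the canonical path reconstruction of Brosse, Limouzy and Mary~\cite{BLM21}.

\begin{theorem}\label{thm:space}
The maximal (resp.~minimal) signatures of a 2-XOR-CNF can be listed with polynomial delay and polynomial space.
\end{theorem}

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:all} gives the change of variables and the proof of Theorem~\ref{thm:all}.
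Section~\ref{sec:max} contains the proofs of Theorems~\ref{thm:xor} and~\ref{thm:two}, the latter depending on Section~\ref{sec:prelim} alone.
Theorem~\ref{thm:space}, which the other proofs do not use, is established in Section~\ref{sec:discussion}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{XOR-formulas.}
A \emph{clause} is an equation $\ell(x)=\varepsilon$, where $\varepsilon\in\GF$ and $\ell$ is a linear form over $\GF$ in the variables $x_1,\dots,x_n$.
A variable \emph{occurs} in the clause if its coefficient in $\ell$ is~$1$.
We view an XOR-CNF $\varphi$ as a set of $m$ numbered clauses, in which repeated clauses count as different elements.
Assignments are vectors of $\GF^n$, and $e_j$ denotes the $j$th unit vector.
A \emph{model} of a set of clauses is an assignment satisfying all of them.
The models form a possibly empty affine space, which Gaussian elimination computes in polynomial time.

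We say that a vector $d$ \emph{flips} the clause $\ell(x)=\varepsilon$ if $\ell(d)=1$.
For any assignment~$a$, the clauses flipped by $d$ are those taking different values at $a$ and at $a+d$.

\paragraph{Signatures.}
For $\psi\subseteq\varphi$, let $\sat_\psi(a)$ be the set of clauses of $\psi$ satisfied by~$a$.
The signatures of $\varphi$ are the characteristic vectors of the sets $\sat_\varphi(a)$.
These sets are satisfiable, and every satisfiable subset of $\varphi$ is contained in one of them.
Thus maximal signatures correspond to the inclusion-wise maximal satisfiable subsets of $\varphi$, which we call \emph{solutions}.
Every model $a$ of a solution $S$ has $\sat_\varphi(a)=S$.
A satisfiable set $T\subseteq\varphi$ extends in polynomial time to a solution $\GC(T)$: scan the clauses in order, and add each one that preserves satisfiability.

As noted in~\cite{CDOV25}, changing the right-hand side of every clause complements every signature, and so exchanges the minimal and maximal ones.
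It is therefore enough to prove Theorems~\ref{thm:xor}--\ref{thm:space} for maximal signatures.

\section{All signatures of XOR-CNF's}\label{sec:all}

We call an XOR-CNF \emph{normalized} if it contains a clause $x_j=0$ for each of its variables~$x_j$.
In such a formula, an assignment can be read off its signature.

\begin{proposition}\label{prop:normal}
Every XOR-CNF can be turned in polynomial time into a normalized XOR-CNF with the same signatures.
\end{proposition}

\begin{proof}
Select clauses $\ell_1(x)=\varepsilon_1,\dots,\ell_r(x)=\varepsilon_r$ whose linear forms are a basis of the span of all the forms in the formula, and put $y_j=\ell_j(x)+\varepsilon_j$.
Every clause can be rewritten as an equation in $y_1,\dots,y_r$, and the selected ones become $y_j=0$.
The map $x\mapsto y$ is onto $\GF^r$, so the set of signatures is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
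Normalize the formula, run through all assignments with a binary counter, and output their signatures, which are pairwise distinct.
\end{proof}

\section{Maximal signatures of XOR-CNF's}\label{sec:max}

\paragraph{Clauses of arbitrary size.}
By Proposition~\ref{prop:normal}, we may assume that $\varphi$ contains the set of clauses $U=\{x_1=0,\dots,x_n=0\}$.
For $U\subseteq\psi\subseteq\varphi$, let
\[
M(\psi)=\{a\in\GF^n : a \text{ is the only model of } \sat_\psi(a)\}.
\]
Membership in $M(\psi)$ can be tested in polynomial time, and $M(\psi)$ can only grow when clauses are added to $\psi$.
As $\sat_\psi$ is injective, we have $a\in M(\psi)$ exactly when $\sat_\psi(a)$ is a maximal satisfiable subset of $\psi$.
Hence every satisfiable subset of $\psi$ has a model in $M(\psi)$, and our task is to list $M(\varphi)$.

Fix such a set $\psi$, and let $X(d)$ be the set of clauses of $\psi$ flipped by a vector~$d$.
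Call $d\neq0$ \emph{elementary} if $X(d')\subseteq X(d)$ holds only for $d'\in\{0,d\}$.
Since $U\subseteq\psi$, every unit vector is elementary.

\begin{lemma}\label{lem:difference}
If $d$ is elementary and some $s\in M(\psi)$ violates a clause of $X(d)$, then $d=b+c$ for some $b,c\in M(\psi)$.
\end{lemma}

\begin{proof}
Put $X=X(d)$, and extend $\sat_\psi(s)\setminus X$ to a maximal satisfiable subset $S$ of $\psi\setminus X$.
All models of $S$ satisfy the same clauses of $\psi\setminus X$.
Since $d$ is elementary, $S$ therefore has exactly two models, $b$ and $c=b+d$.
Each clause of $X$ is satisfied by exactly one of them.
Neither satisfies all of $X$, for it would then satisfy a proper superset of $\sat_\psi(s)$.
So each of $b,c$ satisfies $S$ together with a clause that the other violates, and both belong to $M(\psi)$.
\end{proof}

\begin{lemma}\label{lem:insert}
Suppose that every clause of $\psi\setminus U$ is violated by some member of $M(\psi)$, and let $C\in\varphi\setminus\psi$.
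Then every $z\in M(\psi\cup\{C\})\setminus M(\psi)$ has the form $a+e_j$ or $a+b+c$, with $a,b,c\in M(\psi)$.
\end{lemma}

\begin{proof}
The set $\sat_\psi(z)$ has several models, and the single equation $C$ leaves only~$z$.
So it has exactly two models, $z$ and $a=z+d$.
One of them is in $M(\psi)$, and it must be~$a$.
The vector $d$ is elementary, since $X(d')\subseteq X(d)$ implies that $z+d'$ is a model of $\sat_\psi(z)$.

Choose $j$ such that $d$ flips the clause $x_j=0$.
If $e_j$ flips no clause of $\psi\setminus U$, then $X(e_j)\subseteq X(d)$, and so $d=e_j$.
Otherwise, by our hypothesis, Lemma~\ref{lem:difference} applies to $e_j$ and yields two members of $M(\psi)$ that differ on $x_j$.
One of them violates $x_j=0$, so Lemma~\ref{lem:difference} also applies to $d$ and gives $d=b+c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xor}]
We maintain a set $\psi$ and the list $M(\psi)$, and we output the signature in $\varphi$ of each assignment as it enters the list.
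These signatures are maximal because $M(\psi)\subseteq M(\varphi)$.
Initially $\psi=U$ and $M(\psi)=\{0\}$.
As long as some member of $M(\psi)$ violates a clause $C\notin\psi$, we insert $C$ into~$\psi$.
This rule maintains the hypothesis of Lemma~\ref{lem:insert}, so we can update the list by testing all the candidates $a+e_j$ and $a+b+c$ and discarding repetitions.

When the process stops, every member of $M(\psi)$ satisfies $\varphi\setminus\psi$.
For $z\in M(\varphi)$, pick a model $a\in M(\psi)$ of $\sat_\psi(z)$.
Then $a$ satisfies $\sat_\varphi(z)$, whence $a=z$.
So all of $M(\varphi)$ has been listed.
Finally, after $i$ outputs, the algorithm produces a new output or halts within $m$ insertions, each involving at most $in+i^3$ candidates.
\end{proof}

\paragraph{Clauses of size at most two.}
Now let $\varphi$ be an arbitrary 2-XOR-CNF, which we do not normalize.
For a solution $S$, let $a_S$ be the model of $S$ returned by some fixed Gaussian elimination procedure.
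The \emph{neighbors} of $S$ are the solutions
\[
N_j(S)=\GC(\sat_\varphi(a_S+e_j)),\qquad 1\leq j\leq n.
\]

\begin{lemma}\label{lem:flip}
If a nonempty family $\F$ of solutions of a 2-XOR-CNF is closed under taking neighbors, then it contains every solution.
\end{lemma}

\begin{proof}
Otherwise, some satisfiable set $T\subseteq\varphi$ is contained in no member of $\F$.
Choose $T$ inclusion-wise minimal, note that $T\neq\emptyset$, and let $b$ be a model of~$T$.
For each $C\in T$, minimality gives some $S\in\F$ with $T\setminus S=\{C\}$; put $a_C=a_S$.
The vector $a_C+b$ flips $C$ and no other clause of $T$.
Hence the linear forms of the clauses of $T$ are independent, and in particular at least $|T|$ variables occur in~$T$.

These variables have at most $2|T|$ occurrences in $T$ altogether.
They cannot all occur exactly twice, since the forms would then sum to zero.
So some variable $x_j$ occurs in exactly one clause $C$ of $T$.
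But then $a_C+e_j$ satisfies $T$.
Thus $T$ is contained in a neighbor of a member of $\F$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Start with a queue containing $\GC(\emptyset)$.
Repeatedly remove a solution from the queue, output its signature, and append those of its neighbors that have never been in the queue.
Each round takes polynomial time if the solutions seen so far are kept in a binary trie.
No solution is output twice, and by Lemma~\ref{lem:flip} none is missed.
\end{proof}

\section{Discussions}\label{sec:discussion}

The proofs of Theorems~\ref{thm:all}--\ref{thm:two} are complete, but both algorithms of Section~\ref{sec:max} may use exponential space.
We now avoid this for a 2-XOR-CNF $\varphi$ by arranging its solutions in a tree.
The method is that of~\cite{BLM21}: the parent of a solution is its predecessor on a canonical path from the root, and a lexicographic order excludes cycles.
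We supply a suitable order and give the argument in full.

Consider the graph on the variables whose edges are the two-variable clauses.
In each connected component carrying no one-variable clause, choose a variable $x$ and add the clause $x=0$.
The characteristic vector of that component flips this clause and no other.
So the new solutions are just the old ones together with all the added clauses, which we omit from the output.
A vector that flips no clause of the new formula is constant on each component, and this constant is zero.
We may thus assume that \emph{every nonzero vector flips some clause of $\varphi$}.

A \emph{chain} is a sequence of clauses, each of which has exactly one variable that occurs in no earlier clause of the sequence; we call it the \emph{new variable} of that clause.
Assigning the new variables in turn shows that every chain is satisfiable.
A chain is \emph{full} if it has length $n$.
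It then has a unique model, and so lies in a unique solution.

\begin{lemma}\label{lem:chain}
If a chain $P$ is contained in a solution $S$ and is not full, then some clause of $S$ can be appended to it.
\end{lemma}

\begin{proof}
Let $d\neq0$ be the characteristic vector of the variables absent from~$P$.
As clauses have at most two variables, those that can be appended to $P$ are exactly those flipped by $d$, and there is at least one.
If none were in $S$, then $a_S+d$ would satisfy a proper superset of~$S$.
\end{proof}

We compare chains of equal length lexicographically, using the numbering of the clauses.
The \emph{key} $\kappa(S)$ of a solution $S$ is the smallest full chain it contains, and $\kappa_i(S)$ is the prefix of length $i$ of the key.
Distinct solutions have distinct keys.
By Lemma~\ref{lem:chain}, the key can be computed greedily, and $\kappa_i(S)$ is the smallest chain of length $i$ in~$S$.
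For any chain $P$, the same lemma lets us compute greedily the smallest full chain of $\varphi$ starting with $P$.
Let $g(P)$ be the solution containing it.
Then
\begin{equation}\label{eq:greedy}
\kappa(g(P))\leq Q\quad\text{for every full chain $Q$ starting with $P$.}
\end{equation}
The \emph{root} is $R=g(\emptyset)$.
The \emph{successors} of a solution $S$ are the solutions $g(\kappa_i(S'))$, where $1\leq i\leq n$ and $S'$ is $S$ or one of its neighbors.
They can all be computed in polynomial time.

\begin{lemma}\label{lem:parent}
Given a solution $T\neq R$, one can compute in polynomial time a solution $p(T)$ such that $\kappa(p(T))<\kappa(T)$ and $T$ is a successor of $p(T)$.
\end{lemma}

\begin{proof}
We construct solutions $S_0,\dots,S_n$, each a successor of the previous one, such that $S_i$ contains $\kappa_i(T)$ and $\kappa(S_i)\leq\kappa(T)$.
By~\eqref{eq:greedy} we may take $S_0=R$.

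Suppose that $S_{i-1}$ is constructed.
Let $C$ be the $i$th clause of $\kappa(T)$, and let $x_j$ be its new variable.
Put $S'=S_{i-1}$ if $C\in S_{i-1}$, and $S'=N_j(S_{i-1})$ otherwise.
Since $e_j$ flips $C$ and no clause of $\kappa_{i-1}(T)$, the solution $S'$ contains $\kappa_i(T)$ in both cases.
Hence $\kappa_i(S')\leq\kappa_i(T)$.
If this inequality is strict, take $S_i=g(\kappa_n(S'))=S'$.
If it is an equality, take $S_i=g(\kappa_i(S'))$, which has the required properties by~\eqref{eq:greedy}.

The solution $S_n$ contains the full chain $\kappa(T)$, so $S_n=T$.
Set $p(T)=S_{i-1}$ for the least $i$ with $S_i=T$.
As $p(T)\neq T$, its key is strictly smaller than $\kappa(T)$.
\end{proof}

We conclude by reverse search~\cite{AF96} with alternating output~\cite{Uno03}.

\begin{proof}[Proof of Theorem~\ref{thm:space}]
By Lemma~\ref{lem:parent}, the map $p$ is the parent function of a tree on all solutions, rooted at~$R$.
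The children of $S$ are its successors $T\neq R$ with $p(T)=S$, and we order them by their keys.
From a node alone we can thus compute its parent, its first child and its next sibling in polynomial time.
So a depth-first traversal needs to remember only the current node, the parity of its depth, and whether it is being entered or left.

Output the nodes of even depth on entering their subtree, and those of odd depth on leaving it.
After entering an odd node, we enter an even child or leave the odd node.
After leaving an even node, we enter an even sibling, leave the odd parent, or halt.
So among any two consecutive steps at least one produces an output, and the delay is polynomial.
\end{proof}

Taking one clause $x_u+x_v=1$ for each edge $uv$ of a graph, we deduce that the maximal bipartite (edge) subgraphs of a graph can be listed with polynomial delay and polynomial space.
The algorithm given for this problem in~\cite{CGM22} stores all its outputs.

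Lemmas~\ref{lem:flip} and~\ref{lem:chain} both use the bound of two variables per clause, and the number of candidates in Lemma~\ref{lem:insert} grows with the output.
Our arguments therefore do not settle the following question from~\cite{CDOV25}, even for clauses of size three.

\begin{question}
Does Theorem~\ref{thm:two} extend to all XOR-CNF's?
\end{question}

\end{document}
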